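# On the Limits of Convergence Rates of Topology-Independent Leader-Following Consensus with Communication Noises

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cheng, Wang, Ren, Hou and Tan showed that noise-attenuation gains of order $t^{-\beta}$, $\beta\in(0,1)$, give a mean square error $\mathcal O(t^{-\beta})$ and a mean error exponentially small in $t^{1-\beta}$. This note determines how far these two rates can be improved by linear protocols. Each follower may have its own time-varying filter with unlimited memory, provided that the filter acts on the weighted average of the received signals and is chosen without knowing the weights. Suppose that, under unit noise, a follower attached only to the leader has mean square error at most $(\nu+o(1))t^{-\beta}$. Suppose also that the mean error is $\mathcal O(e^{-\kappa\nu t^{1-\beta}/(1-\beta)})$ on all networks, of all sizes, with spectral gap at least $\lambda$. As $\lambda\to0$, the best $\kappa$ is asymptotic to $\frac{\pi^2}{4}\lambda$ for digraphs and to $\frac{5\sqrt5}{3\pi}\sqrt\lambda$ for undirected graphs, whereas the known protocol gives $2\lambda$. Moreover, no protocol in this linear class has mean square error $\mathcal O(1/t)$ on all three-agent networks. In contrast, a gain depending on the agent's own recent displacement attains $\mathcal O(1/t)$ on every fixed digraph with a spanning tree, with no information about the graph.

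## I. Introduction

Decreasing gains are the standard remedy for additive communication noises in consensus problems. They were analyzed for first-order agents in [2], [3] and for general linear agents in [4], and convergence rates were studied in [5]–[7]. Cheng, Wang, Ren, Hou and Tan [1] let each follower choose its own gain of order $t^{-\beta}$, $\beta\in(0,1)$. They obtained two rates on every digraph with a spanning tree: $\mathcal O(t^{-\beta})$ for the mean square error, and $\mathcal O(e^{-ct^{1-\beta}})$ for the mean error, with $c$ proportional to a spectral gap. Gains of order $1/t$ can give the better mean square rate $1/t$, but they must then be scaled using the spectrum of the graph [6]. Iterate averaging [8] avoids such tuning in stochastic approximation by keeping a second, more slowly convergent iterate. It is not directly available here, because the transmitted signal is the very state whose error is measured.

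It is natural to ask whether memory can improve the rates of [1]. Without noise, memory accelerates symmetric iterations, and Sarlette [9] showed that one memory slot is optimal among constant-coefficient schemes when only spectral bounds are known. With noise, Van Scoy and Lessard [10] and Mohammadi, Razaviyayn and Jovanović [11] studied the trade-off between speed and variance. The lower bounds in [11], which are the closest to the present ones, concern two-step momentum methods with constant parameters and a real spectrum. These results do not cover directed graphs, agent-dependent filters or time-varying filters. The last restriction matters, since time-varying controllers can have larger gain margins than all time-invariant ones [12].

This note removes these three restrictions. It considers all linear protocols which, like that of [1], use the neighbors only through one weighted sum and do not depend on the weights. Theorem 1 gives the exact leading constants, for small spectral gap, in the trade-off between the two rates of [1]. On digraphs the exponent of the mean error can be improved by the factor $\pi^2/8\approx1.23$ and no more. On undirected graphs the gap can be replaced by a specific multiple of its square root. Theorem 2 shows that no such protocol reaches $\beta=1$ on all graphs. Theorem 3 shows that the protocol of [1] does reach $\beta=1$ on all graphs if its gains depend on the agents' own states. Adapting a gain to an unknown slope goes back, for scalar problems, to work such as that of Lai and Robbins [13], and adaptive gains are familiar in noise-free consensus [14]. The proofs use Cartan's averaging identity, Schur's eigenvalue inequality, Baernstein's star-function method [15], and a weighted maximum norm as in [16]. Standard facts on subharmonic functions can be found in [17].

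The notation is as follows. $\|\cdot\|$ is the Euclidean or induced norm and $\|\cdot\|_F$ is the Frobenius norm; $\mathbf e=(1,0,\cdots,0)^T\in\mathbb R^n$; $1_m$ is the all-ones vector; $\mathrm i$ is the imaginary unit; $x^+=\max\{x,0\}$; $f\sim g$ means $f/g\to1$; $\mathbb H=\{s:\Re s>0\}$; and $\|g\|_{\mathcal H_2}^2=\frac1{2\pi}\int_{\mathbb R}|g(\mathrm i\omega)|^2d\omega$. For $h\ge0$ on $\mathbb C\setminus\{0\}$, $\mathcal A(h)$ is $2/\pi$ times the area integral of $h$. Kronecker factors $I_n$ are omitted.

## II. Preliminaries

The model is that of [1]. Agent $0$ is the leader and agents $1,\cdots,N$ are followers. The link from agent $j$ to follower $i$ has weight $a_{ij}\ge0$, with $a_{ii}=0$. Every network is fixed and has a spanning tree rooted at the leader. Hence the follower block $L_2$ of its Laplacian is a nonsingular M-matrix. The agents obey
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\tag{1}$$
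where $A$ is a companion matrix with last row $(\alpha_1,\cdots,\alpha_n)$ and $B=(0,\cdots,0,1)^T$. Initial states are deterministic. Follower $i$ receives $y_{ij}=x_j+\rho_{ij}\eta_{ij}$, where the $\rho_{ij}$ are diagonal matrices and the $\eta_{ij}$ are independent standard white noises. The protocol of [1] is
$$u_i=K_1x_i+a_i(t)\sum\nolimits_j a_{ij}K_2(y_{ij}-x_i),\qquad u_0=K_1x_0.\tag{2}$$
Here $K_1=(-\alpha_1,-\alpha_2-b_1,\cdots,-\alpha_n-b_{n-1})$ and $K_2=(b_1,\cdots,b_{n-1},1)$, and the designer chooses $s^{n-1}+b_{n-1}s^{n-2}+\cdots+b_1$ to be Hurwitz. Put
$$\tilde x_i=x_i-x_0,\qquad k=K_2^T/(K_2\mathbf e),\qquad \hat x_i=k^T\tilde x_i.$$
Since $K_2(A+BK_1)=0$ and $(A+BK_1)\mathbf e=0$, the number $k^Tx_0$ is constant, and $x_0\equiv\mathbf e$ is a leader trajectory.

Except in Theorem 3, it is assumed that $\rho_{ij}=I_n$ and $\sum_{j=0}^Na_{ij}=1$ for each follower. In (2), normalizing the weights only rescales the gains. Then $L_2=I_N-P$ with $P=[a_{ij}]_{i,j\ge1}$. The *spectral gap* $\lambda_{\min}$ is the least real part of an eigenvalue of $L_2$. It equals one minus the spectral radius of $P$.

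Let $\mathcal D_\lambda$ be the class of networks with $\lambda_{\min}\ge\lambda$. Let $\mathcal U_\lambda\subset\mathcal D_\lambda$ consist of the undirected ones, meaning that $d_ia_{ij}=d_ja_{ji}$ for all $i,j\ge1$ and some $d_i>0$. With $r=1-\lambda$, the eigenvalues of $P$ lie in $\{|z|\le r\}$ and in $[-r,r]$, respectively. The *star* $P=0$ belongs to both classes.

In a *linear protocol*, the leader is controlled as in (2), and the controller of follower $i$ produces a response of the form
$$x_i(t)=H_i(t)x_i(0)+\int_0^tG_i(t,s)\bar y_i(s)ds,\qquad \bar y_i=\sum\nolimits_ja_{ij}y_{ij}.\tag{3}$$
The real matrix functions $H_i$ and $G_i$ are measurable, and $H_i(t)$ and $v_i(t)=\int_0^t\|G_i(t,s)\|_F^2ds$ are locally bounded. They may depend on $i$, $N$ and $\lambda$, but not on the weights. This includes (2) with locally bounded deterministic gains, as well as dynamic compensators of any order, delays and sampled-data schemes.

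## III. Main Results

Fix $\nu>0$ and $\beta\in(0,1]$, and let
$$\Lambda(t)=\nu\int_1^ts^{-\beta}ds.\tag{4}$$
A number $\kappa>0$ is called *attainable* on a class if, for every $N$, some linear protocol satisfies the following conditions for all initial states and all followers.

**(C1):** On the star, $\limsup_{t\to\infty}t^\beta E\|\tilde x_i(t)\|^2\le\nu$.

**(C2):** On each network of the class with $N$ followers, $E\|\tilde x_i(t)\|^2=\mathcal O(t^{-\beta})$ and $\|E\tilde x_i(t)\|=\mathcal O(e^{-\kappa\Lambda(t)})$.

As in [1], the constants in (C2) may depend on the network and the initial states. Condition (C1) fixes the noise level. Without it, $\kappa$ could be increased simply by scaling up the gains. Let $\kappa_d(\lambda)$ and $\kappa_u(\lambda)$ be the suprema of the attainable numbers on $\mathcal D_\lambda$ and $\mathcal U_\lambda$.

All impossibility proofs use $x_0\equiv\mathbf e$ and $x_i(0)=0$ for $i\ge1$. Let $f$ stack the vectors $f_i(t)=\mathbf e-\int_0^tG_i(t,s)\mathbf e\,ds$, and let $\mathbf G=\mathrm{diag}(G_1,\cdots,G_N)$. By (3), the stacked mean error $Z=-E\tilde x$ solves
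$$Z(t;P)=f(t)+\int_0^t\mathbf G(t,s)PZ(s;P)ds.\tag{5}$$
By Lemma 1 in the Appendix, (5) defines $Z(t;P)$ for every complex matrix $P$, as an entire function of $P$. On the star, $E\|\tilde x_i\|^2=\|f_i\|^2+v_i$. Hence (C1) implies that $f$ is bounded and that $\bar v=\max_iv_i$ satisfies $\int_0^t\bar v\le(1+o(1))\Lambda(t)$.

**Theorem 1.** *For linear protocols (3), any agent order $n$, any $\nu>0$ and any $\beta\in(0,1)$,*
$$\kappa_d(\lambda)\sim\frac{\pi^2}{4}\lambda,\qquad \kappa_u(\lambda)\sim\frac{5\sqrt5}{3\pi}\sqrt\lambda\qquad(\lambda\to0).\tag{6}$$
*Both values are approached by finite-dimensional controllers which are common to all followers and independent of $N$.*

*Proof:* Let $\lambda<1/2$ and $r=1-\lambda$. The functions $\Psi,\xi$ and the numbers $s_1,p,c_u(r),c_d(r)$ are defined in (15)–(17).

**Part I (attainability).** By Lemma 3, Lemma 7 applies to $e^{-\xi}/r$ on $\mathcal D_\lambda$ and to $(1-\Psi)/r$ on $\mathcal U_\lambda$. It gives
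$$\kappa_d(\lambda)\ge\frac1{c_d(r)}\sim\frac{\pi^2}4\lambda,\qquad \kappa_u(\lambda)\ge\frac{5r^2s_1}{3\pi}\sim\frac{5\sqrt5}{3\pi}\sqrt\lambda.\tag{7}$$

**Part II (converse for undirected graphs).** For $m\ge2$, let $J=(1_m1_m^T-I_m)/(m-1)$. For $z\in[0,r)$, the network with $P=zJ$ belongs to $\mathcal U_\lambda$. If $\kappa$ is attainable, Lemma 5(I) gives $\frac{m}{(m-1)\kappa}+e^2\ge c_u(r)$. Letting $m\to\infty$ yields $1/\kappa\ge c_u(r)-e^2$. By Lemma 3(I), this matches (7).

**Part III (converse for digraphs).** Let $\kappa$ be attainable on $\mathcal D_\lambda$. Fix $\kappa'\in(0,\kappa)$ and $r'\in(1/2,r)$. Since the filters differ, (5) does not decouple along the eigenvectors of $P$. It will nevertheless be shown that some group of followers has a decaying response to the complex coupling $zJ$ for all $|z|\le r'$.

*Step 1: a family of similar matrices.* Choose $r''\in(r',r)$ and an integer $q\ge3$ with $r''\cos(\pi/q)\ge r'$. Every $z$ with $|z|\le r'$ is a combination of the $q$th roots of unity with nonnegative coefficients summing to $r''$. Adding $(r-r'')/q$ to each coefficient does not change $z$. This gives a $q\times q$ circulant $C_z$ with eigenvalue $z$, row sums $r$, norm $r$, and all entries at least $(r-r'')/q$.

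A single Fourier matrix $S_*$ makes every $S_*C_zS_*^{-1}$ diagonal with first entry $z$. Write $S_*=\exp(Y_1+\mathrm iY_2)$ with $Y_1,Y_2$ real, and set
$$S(\zeta)=\exp(\zeta Y_2-\zeta^2Y_1),\qquad P_z(\zeta)=S(\zeta)C_zS(\zeta)^{-1}\otimes J.$$
Then $S(0)=I_q$, $S(\mathrm i)=S_*$, and $S(\zeta)$ is real for real $\zeta$. Hence there is $\zeta_0>0$, independent of $z$ and $m$, such that for $\zeta\in[-\zeta_0,\zeta_0]$ the matrix $P_z(\zeta)$ is nonnegative with row sums below one. It has zero diagonal and spectral radius $r$. Giving the remaining weight to the leader defines a network in $\mathcal D_\lambda$ with $N=qm$.

In the slit disc $\{|\zeta|<R\}\setminus[-\zeta_0,\zeta_0]$, let $\omega_R$ be the harmonic measure of the outer circle seen from $\mathrm i$. Since $\omega_R\to0$ as $R\to\infty$, one can fix $R$ with $\kappa(1-\omega_R)-4\omega_R\ge\kappa'$. Let $\sigma=\max_{|\zeta|\le R}\|S(\zeta)\|\|S(\zeta)^{-1}\|$, and take any $m$ so large that
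$$\sigma^2\Big(\frac{2q}m+\frac8{m-1}\Big)\le1.$$

*Step 2: grouping the followers.* Take a protocol for $N=qm$ satisfying (C1) and (C2). Split the followers into $q$ groups of size $m$. Let $\bar G_l$ be the average kernel of group $l$ and $\bar G$ the overall average. For a uniformly random partition, the variance bound for sampling without replacement shows that
$$\sum_{l=1}^q\int_0^t\!\!\int_0^s\|\bar G_l(s,u)-\bar G(s,u)\|_F^2\,du\,ds\le\frac qm\int_0^t\bar v\tag{8}$$
holds in expectation. There are finitely many partitions, so one of them satisfies (8) along a sequence $t_j\to\infty$. Fix this partition and use its groups as the blocks of $P_z(\zeta)$.

*Step 3: a growth exponent independent of $R$.* Let $\Pi=1_m1_m^T/m$ and $J^{1/2}=\Pi+\mathrm i(m-1)^{-1/2}(I_m-\Pi)$. Write $S=S(\zeta)$, $Z=Z(\cdot\,;P_z(\zeta))$ and $y=(C_zS^{-1}\otimes J^{1/2})Z$. By (5), $Z=f+\mathbf G(S\otimes J^{1/2})y$, where kernels act as integral operators. Thus $y$ solves a Volterra equation with bounded forcing and kernel
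$$K=(C_zS^{-1}\otimes I_m)\big[(I_q\otimes J^{1/2})\mathbf G(I_q\otimes J^{1/2})\big](S\otimes I_m).$$
Replacing $J^{1/2}$ by $\Pi$ turns the bracket into $\mathrm{diag}_l(\Pi\otimes\bar G_l)$. Hence the bracket equals $I_q\otimes\Pi\otimes\bar G+\Delta$, where, in the notation of Lemma 1,
$$|\Delta|_t\le\max_l|\bar G_l-\bar G|_t+2\sqrt{\bar v(t)/(m-1)}.$$
The term $I_q\otimes\Pi\otimes\bar G$ commutes with $S\otimes I_m$. Therefore $|K|_t\le\sqrt{\bar v(t)}+\sigma|\Delta|_t$. By (8) and the choice of $m$, $\int_0^{t_j}|K|_s^2ds\le4\int_0^{t_j}\bar v$. Since $\ln t=o(\Lambda(t))$, Lemma 1 gives
$$\ln\|Z(t_j;P_z(\zeta))\|\le(4+o(1))\Lambda(t_j)\quad\text{uniformly in }|\zeta|\le R.\tag{9}$$

*Step 4: passing to $\zeta=\mathrm i$.* The left side of (9) is subharmonic in $\zeta$. After division by $\Lambda(t_j)$, its upper limit is at most $-\kappa$ at each point of the slit, by (C2). Bound its value at $\mathrm i$ by its integral against harmonic measure. Fatou's lemma, which applies by (9), gives
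$$\limsup_{j\to\infty}\frac{\ln\|Z(t_j;P_z(\mathrm i))\|}{\Lambda(t_j)}\le-\kappa(1-\omega_R)+4\omega_R\le-\kappa'.$$
The matrix $P_z(\mathrm i)$ is block diagonal with first block $zJ$. Neither the first group nor the sequence $t_j$ depends on $z$. Lemma 5(II), applied to that group, gives $\frac m{(m-1)\kappa'}+e^2\ge c_d(r')$. Let $m\to\infty$, and then $\kappa'\to\kappa$ and $r'\to r$. It follows that $1/\kappa\ge c_d(r)-e^2$, which matches (7). ∎

*Remark 1.* With the common gain $\mu(1+t)^{-\beta}$, protocol (2) is the controller (19) with $F=-1$ and $c=d=1$. Its mean square error on the star is asymptotic to $\frac12\|k\|^2\mu t^{-\beta}$, and its slowest mean mode has order $e^{-\mu\lambda_{\min}t^{1-\beta}/(1-\beta)}$. Since $\inf\|k\|=1$, the supremum of its attainable numbers is $2\lambda$ on both classes. For digraphs, the proof also gives $c_d(r)-e^2\le1/\kappa_d(\lambda)\le c_d(r)$ for every $\lambda<1/2$.

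The next two theorems concern the endpoint $\beta=1$, which is excluded in [1].

**Theorem 2.** *Suppose that a linear protocol (3) for two followers has mean square error $\mathcal O(1/t)$ on the star for all initial states. For every $\varepsilon>0$ there is $z\in(0,1)$ such that, on the network with $a_{12}=a_{21}=z$ and $a_{10}=a_{20}=1-z$, started from $x_0=\mathbf e$ and $x_1=x_2=0$,*
$$\limsup_{t\to\infty}\,t^\varepsilon\max_iE\|\tilde x_i(t)\|^2=\infty.$$

*Proof:* One may assume $\varepsilon\le1$. Condition (C1) holds for these initial states with $\beta=1$ and some $\nu$, so $\Lambda(t)=\nu\ln t$. If the claim fails, then $\|Z(t;zJ)\|=\mathcal O(t^{-\varepsilon/2})$ for every $z\in[0,1)$. Lemma 5(I) with $m=2$ and $\kappa=\varepsilon/(2\nu)$ gives $4\nu/\varepsilon+e^2\ge c_u(r)$ for all $r\in(1/2,1)$. This is impossible because $c_u(r)\to\infty$ as $r\to1$. ∎

Now let follower $i$ choose any $\mu_i>0$ and $T_i>0$. Let $\bar t_i(t)$ be the largest element of $\{0,T_i,2T_i,4T_i,\cdots\}$ not exceeding $t$, and define
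$$a_i(t)=\frac{\mu_i}{1+t}\Big(1+t\,\big|K_2\big(x_i(t)-x_i(\bar t_i(t))\big)\big|^2\Big)^{1/4}.\tag{10}$$
The follower stores one number, and raises its gain when it has moved much more than $t^{-1/2}$.

**Theorem 3.** *On every fixed digraph with a spanning tree rooted at the leader, with arbitrary nonnegative weights and finite noise intensities, protocol (2) with the gains (10) gives $E\|x_i(t)-x_0(t)\|^2=\mathcal O(1/t)$, $i=1,\cdots,N$. The constant may depend on the network, the parameters and the initial states.*

*Proof:* By (2), $d\hat x_i=a_i(t)\big(-(L_2\hat x)_idt+\sigma_idW_i\big)$ for constants $\sigma_i$ and Brownian motions $W_i$. The vector $\theta=L_2^{-1}1_N$ is positive. Put
$$|X|_\theta=\max_i|X_i|/\theta_i,\qquad Q(T)=\sup_{t\le T}\big(tE|\hat x(t)|_\theta^2\big)^{1/2}.$$
Let $T\ge T_*=\max\{1,T_1,\cdots,T_N\}$. Below, $C$ denotes constants independent of $T$. For $\tau\in[1,2]$, set
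$$X(\tau)=\sqrt T\hat x(T\tau),\qquad \bar X_i(\tau)=\sqrt T\hat x_i(\bar t_i(T\tau)),\qquad c_i(\tau)=Ta_i(T\tau).$$
Then $dX_i=-c_i(L_2X)_id\tau+dM_i$, where $M_i$ is a local martingale with $M_i(1)=0$ and quadratic variation $\sigma_i^2\int c_i^2d\tau$. Each $\bar X_i$ takes at most two values, namely $\bar X_i(1)$ and one value of $X_i$. Since $k^Tx_0$ is constant, (10) gives
$$C^{-1}(1+|X_i-\bar X_i|)\le c_i^2\le C(1+|X_i-\bar X_i|).\tag{11}$$

**Part I (noise estimate).** Let $R=|X(1)|_\theta$, $Y=X-M$, $\ell=|Y|_\theta$, and $\bar M=\sup_\tau\max\{|M|_\theta,\|L_2M\|_\infty\}$. The off-diagonal entries of $L_2$ are nonpositive. Thus, at an index $i$ attaining $\ell>0$, one has $\mathrm{sgn}(Y_i)(L_2Y)_i\ge\ell(L_2\theta)_i=\ell$. The function $\ell$ is absolutely continuous, and almost everywhere on $\{\ell>0\}$,
$$\dot\ell\le-(c_i/\theta_i)(\ell-\bar M).\tag{12}$$
Hence $\ell\le\max\{R,\bar M\}$ and $\sup_\tau|X|_\theta\le R+2\bar M$. Doob's inequality, (11) and $\bar t_i(T)>T/2$ give $E\bar M^2\le C(1+Q(T)+E\bar M)$. Therefore
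$$E\bar M^2\le C(1+Q(T)).\tag{13}$$
These estimates are first applied up to exit times from bounded sets. The coefficients are locally Lipschitz between sampling times, and the same estimates apply successively to the finitely many sampling intervals in $[0,T_*]$. Consequently the solution exists for all time, and $Q(T)$ is finite for every $T$.

**Part II (contraction).** Suppose that $R>0$ and $\bar M\le\delta R$, where $\delta\le1/8$. While $\ell\ge R/4$, (12) gives $\dot\ell\le-c_iR/(8\theta_i)$. Let $\mathcal J$ be the union of the intervals of radius $2\delta R$ centered at the at most $2N$ values of $|\bar X_i|/\theta_i$. Its length is at most $8N\delta R$.

If $\ell\notin\mathcal J$, the maximizing index satisfies $|X_i-\bar X_i|\ge\theta_i\delta R$, so $c_i\ge\sqrt{\delta R}/C$. If $\ell\in\mathcal J$, one still has $c_i\ge1/C$. The time needed for $\ell$ to fall from $R$ to $R/4$ is therefore at most $C(\delta+(\delta R)^{-1/2})$, with $C$ independent of $\delta$ and $R$. Fix $\delta$ small, and then $R_0$ large, so that this is less than one for $R\ge R_0$. By (12), $\ell$ cannot exceed $R/4$ afterwards. Hence $|X(2)|_\theta\le R/2$.

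In all remaining cases $R\le R_0+\bar M/\delta$. Thus, on every sample path,
$$|X(2)|_\theta\le R/2+C(1+\bar M).\tag{14}$$
By (13) and (14),
$$\big(2T\,E|\hat x(2T)|_\theta^2\big)^{1/2}\le Q(T)/\sqrt2+C\sqrt{1+Q(T)}.$$
Choose $Q_*\ge Q(2T_*)$ with $Q_*/\sqrt2+C\sqrt{1+Q_*}\le Q_*$. Induction over dyadic intervals gives $Q\le Q_*$. Hence $E\hat x_i^2=\mathcal O(1/t)$, and Lemma 6 transfers this rate to $\tilde x_i$. ∎

*Remark 2.* The order $1/t$ is minimax optimal for all protocols. On the star with a resting leader, the first coordinate of a follower estimates the drift of a Brownian motion observed on $[0,t]$. The minimax risk of that problem, over any interval of drifts, has order $1/t$.

## IV. Examples

The functions used in (7) are irrational. The following calculations show that two controller states already give most of the improvement. In both cases the controller realizes a shift of $\phi$, as in Lemma 7.

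For digraphs, let $b=\sqrt2-1$ and $r\phi(s)=(1+bs)/(1+s+bs^2)$. Then
$$|r\phi(\mathrm i\omega)|^2=\frac{1+b^2\omega^2}{1+b^2\omega^2+b^2\omega^4}\le1,\qquad\|r\phi\|_{\mathcal H_2}^2=\frac1{\sqrt2}.$$
The positive solution of $\phi(s)=1$ is asymptotic to $\lambda/(1-b)$. This gives $\kappa\sim(1+\sqrt2)\lambda\approx2.414\lambda$, compared with $2\lambda$ for (2) and the limit $\pi^2\lambda/4\approx2.467\lambda$.

For undirected graphs, let $r\phi(s)=(1+s)/(1+s+s^2)$, so that $\|r\phi\|_{\mathcal H_2}=1$. The equation $z\phi(s)=1$ reads $s^2+(1-z/r)(1+s)=0$. It has no root in $\mathbb H$ for $z\le r$, and for $z=1$ its positive root is asymptotic to $\sqrt\lambda$. This gives $\kappa\sim\sqrt\lambda$, compared with the limit $\frac{5\sqrt5}{3\pi}\sqrt\lambda\approx1.186\sqrt\lambda$. At $\lambda=0.01$ this controller attains $\kappa=0.10$, five times the value for (2).

## V. Conclusions

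For linear protocols which see one weighted sum and do not know the weights, the trade-off between the two rates of [1] has been determined, including its leading constant for small spectral gap. Agent-dependent filters do not change this constant. The rate $1/t$ on all graphs is impossible in this class, but a state-dependent gain attains it. The converse results do not cover controllers which know the weights or process each link separately. The exact values of $\kappa_d(\lambda)$ and $\kappa_u(\lambda)$ at a fixed $\lambda$ are not determined here.

## Appendix

**Lemma 1.** *Let $K$ be a matrix kernel with $\int_0^t\|K(t,s)\|_F^2ds$ locally bounded. Let $|K|_t$ be the norm of the map $y\mapsto\int_0^tK(t,s)y(s)ds$ on $L^2(0,t)$. Then the Volterra operator $K$ on $L^2(0,t)$ satisfies $\|K^l\|^2\le(\int_0^t|K|_s^2ds)^l/l!$, so its spectrum is $\{0\}$. If $y=\varphi+Ky$ and $\|\varphi(s)\|\le C$ for all $s$, then*
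$$\int_0^t\|y\|^2\le2C^2t\exp\Big(2\int_0^t|K|_s^2ds\Big).$$

*Proof:* By definition, $\|(Ky)(t)\|^2\le|K|_t^2\int_0^t\|y\|^2$. The first claim follows by induction and the second by Gronwall's inequality. ∎

**Lemma 2.** *Let $K$ be as in Lemma 1, let $f,g\in L^2(0,t)$, and put $\Phi(w)=\langle(w-K)^{-1}f,g\rangle$ for $w\ne0$. With $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm,*
$$\mathcal A(\ln^+|\Phi|)\le\|K\|_{HS}^2+\|f\|_{L^2}^2\|g\|_{L^2}^2.$$

*Proof:* First let $K$ be a nilpotent matrix. For $|\zeta|=1$, let $w_l(\zeta)$ be the eigenvalues of $K+\zeta fg^*$. The matrix determinant lemma gives $1-\zeta\Phi(w)=\prod_l(1-w_l(\zeta)/w)$. By Jensen's formula, the mean of $\ln|1-\zeta\Phi|$ over $|w|=\rho$ is $\sum_l\ln^+(|w_l(\zeta)|/\rho)$. Its mean over $\zeta$, for fixed $w$, is $\ln^+|\Phi(w)|$. Since $\int_0^\infty4\rho\ln^+(a/\rho)d\rho=a^2$, Schur's inequality gives
$$\mathcal A(\ln^+|\Phi|)=\operatorname{mean}_\zeta\sum_l|w_l(\zeta)|^2\le\operatorname{mean}_\zeta\|K+\zeta fg^*\|_{HS}^2=\|K\|_{HS}^2+\|f\|^2\|g\|^2.$$
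A general Volterra kernel is a Hilbert–Schmidt limit of strictly lower block triangular step kernels. The matrix case applies to each of these on the span of the step functions, $f$ and $g$. The resolvents converge at every $w\neq0$, and Fatou's lemma completes the proof. ∎

For $r=1-\lambda\in(1/2,1)$, define $\vartheta\in(0,\pi/2)$ by $\frac2\pi\int_0^\vartheta\varphi\cot\varphi\,d\varphi=\ln\frac1r$, and let $p=\tan\vartheta$. For $s\in\mathbb H$, put
$$\Psi(s)=\frac32\int_0^1\frac{s^2y^2(1-y^2)}{1+s^2y^2}dy,\tag{15}$$
$$\xi(s)=\frac2\pi\int_1^\infty\arctan\Big(\frac s\omega\Big)\frac{\omega\,d\omega}{\omega^2+p^2}.\tag{16}$$
On the positive axis $\Psi$ increases from $0$ to $1$. For $\tau\in(\lambda,1]$, let $s_\tau>0$ solve $\tau\Psi(s_\tau)=\lambda$. Define
$$c_u(r)=\frac{3\pi}{2r^2}\int_\lambda^1\frac{\tau\,d\tau}{s_\tau},\qquad c_d(r)=\frac{\vartheta+\sin\vartheta\cos\vartheta}{\pi r^2\sin^2\vartheta}.\tag{17}$$

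**Lemma 3.** *The functions $\Psi$ and $\xi$ extend continuously to $\overline{\mathbb H}$ and have the following properties.*

**(I)** *$1-\Psi(s)=\mathcal O(1/|s|)$ and $\|1-\Psi\|_{\mathcal H_2}^2=3\pi/5$. The function $\Psi$ is real only on $[0,\infty)$ and $[-\mathrm i,\mathrm i]$, and $\Psi(\mathrm i\omega)<0$ for $0<|\omega|\le1$. The map $(\tau,y)\mapsto\tau\Psi(\mathrm i/y)$, for $\tau>0$ and $0<|y|<1$, is injective with Jacobian $3\pi\tau/4$. As $\lambda\to0$, $s_1\sim\sqrt{5\lambda}$ and $\liminf\sqrt\lambda\,c_u(r)\ge3\pi/(5\sqrt5)$.*

**(II)** *On $\mathbb H$, $0<\Re\xi(s)=\ln|1+s/p|+\mathcal O(1)$. In the open first quadrant, $0<\Im\xi<\pi/2$. Moreover $\Re\xi(\mathrm i\omega)=\frac12\ln^+\frac{\omega^2+p^2}{1+p^2}$, $\xi(p)=\ln\frac1r$, and*
$$c_d(r)=\frac{(1+p^2)\xi'(p)}{pr^2}=\frac{\|e^{-\xi}\|_{\mathcal H_2}^2}{pr^2}\sim\frac4{\pi^2\lambda}\qquad(\lambda\to0).$$

*Proof:* **(I)** Integration gives $1-\Psi(s)=\frac32[(1+s^{-2})s^{-1}\arctan s-s^{-2}]$. Together with (15), this proves continuity and decay. By (15), $\Im\Psi$ has the sign of $\Im s^2$ in $\mathbb H$, and $\Psi(\mathrm i\omega)<0$ for $0<|\omega|\le1$. For $0<|y|<1$,
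$$\Gamma(y):=\Psi(\mathrm i/y)=1-\tfrac32y^2-\tfrac34y(1-y^2)\Big(\ln\frac{1+y}{1-y}-\mathrm i\pi\Big).$$
Differentiation gives $\Im(\bar\Gamma\Gamma')=3\pi/4$. Since $\Gamma(0)=1$ and $\Im\Gamma$ has the sign of $y$, $\arg\Gamma$ increases strictly within $(-\pi,\pi)$. This proves injectivity and the Jacobian formula.

By Cauchy's theorem, $\int(1-\Psi(\mathrm i\omega))^2d\omega=0$. Hence
$$\|1-\Psi\|^2_{\mathcal H_2}=\frac1\pi\int(\Im\Psi(\mathrm i\omega))^2d\omega=\frac{9\pi}{16}\int_{-1}^1(1-y^2)^2dy=\frac{3\pi}5.$$
Finally, $\Psi(s)\sim s^2/5$ at zero, so $s_\tau\sim\sqrt{5\lambda/\tau}$. Fatou's lemma gives the bound on $c_u$.

**(II)** The boundary singularities of the integrand are logarithmic and locally uniformly integrable, which gives continuity. The real part of $\arctan(s/\omega)$ lies in $(0,\pi/2)$ on $\mathbb H$, and its imaginary part is positive in the first quadrant. If the integral (16) is taken over $(0,\infty)$, it equals $\ln(1+s/p)$, as differentiation shows. These facts give the bounds on $\Re\xi$ and $\Im\xi$.

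For $s=\mathrm i\omega'$, $\Re\arctan(s/\omega)$ equals $\pi/2$ if $\omega<|\omega'|$ and $0$ if $\omega>|\omega'|$. This gives $\Re\xi(\mathrm i\omega')$, and hence $\|e^{-\xi}\|^2_{\mathcal H_2}=\frac1\pi[1+(1+p^2)\vartheta/p]$. The substitution $\omega=p\cot\varphi$ gives $\xi(p)=\ln\frac1r$ and $\xi'(p)=(\vartheta+\sin\vartheta\cos\vartheta)/(\pi p)$. Lastly, $\vartheta\sim\pi\lambda/2$. ∎

**Lemma 4.** *Let $r\in(1/2,1)$. Let $h_j\ge0$ be continuous subharmonic functions on $\mathbb C\setminus\{0\}$ with $h_j(1)\to1$ and $\limsup_j\mathcal A(h_j)\le c<\infty$.*

**(I)** *If $h_j(w)\to0$ for every real $w>1/r$, then $c\ge c_u(r)$.*

**(II)** *If $h_j(w)\to0$ whenever $|w|>1/r$, then $c\ge c_d(r)$.*

*Proof:* The sub-mean inequality gives
$$h_j(w)\le\frac1{\pi|w|^2}\iint_{|w'-w|<|w|}h_j\le\frac{\mathcal A(h_j)}{2|w|^2}.\tag{18}$$

**(I)** For $\tau\in(\lambda,1)$, the map $w_\tau=(1-\tau\Psi)/r$ sends $\overline{\mathbb H}$ into a compact subset of $\mathbb C\setminus\{0\}$, and $w_\tau(s_\tau)=1$. Therefore
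$$h_j(1)\le\frac1\pi\int_{\mathbb R}h_j(w_\tau(\mathrm i\omega))\frac{s_\tau\,d\omega}{s_\tau^2+\omega^2}.$$
For $0<|\omega|\le1$, $w_\tau(\mathrm i\omega)>1/r$. This part of the integral tends to zero by (18) and dominated convergence. In the remaining part, bound the kernel by $s_\tau/\omega^2$ and put $y=1/\omega$. It follows that
$$\liminf_j\int_{-1}^1h_j\Big(\frac{1-\tau\Gamma(y)}r\Big)dy\ge\frac\pi{s_\tau}.$$
Multiply by $\frac2\pi\cdot\frac{3\pi\tau}{4r^2}$ and integrate over $\tau\in(\lambda,1)$. Lemma 3(I) and Fatou's lemma give $c\ge c_u(r)$.

**(II)** For $r'\in(1/2,r)$, the numbers $\epsilon_j=\max_{|w|=1/r'}h_j(w)$ tend to zero, by the sub-mean inequality on small discs and dominated convergence. One may replace $h_j$ by $(h_j-\epsilon_j)^+$ and let $r'\to r$ at the end. It thus suffices to prove $\mathcal A(h)\ge c_d(r)h(1)$ for a single such function $h$ which vanishes on $|w|=1/r$ and has $\mathcal A(h)<\infty$.

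Following the star-function method, define
$$U(x+\mathrm iy)=\int_{-y}^yh(r^{-1}e^{-x+\mathrm i\varphi})d\varphi,\qquad V(x)=U(x+\mathrm i\pi).$$
For smooth $h$, the Laplacian of $U$ is the integral over $[-y,y]$ of the $(x,\varphi)$-Laplacian of the integrand. Hence $U$ is subharmonic for $y>0$, and the same holds for continuous $h$ by mollification. Also $V(0)=0$ and $\int_0^\infty V(x)e^{-2x}dx\le\frac\pi2r^2\mathcal A(h)$. The first inequality in (18) gives $V(x)=o(e^{2x})$ as $x\to\infty$.

By Lemma 3(II), $U\circ\xi$ is subharmonic in the first quadrant and continuous on its closure. It vanishes on the real axis and is at most $V(\Re\xi)=o(|s|^2)$. By the Phragmén–Lindelöf principle it is bounded by the Poisson integral for the quadrant, so
$$U(\xi(p+\mathrm i\epsilon))\le\frac1\pi\int_1^\infty\frac{4p\epsilon\omega\,V(\Re\xi(\mathrm i\omega))\,d\omega}{(p^2+(\omega-\epsilon)^2)(p^2+(\omega+\epsilon)^2)}.$$
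Divide by $\epsilon$, let $\epsilon\downarrow0$, and substitute $e^{2x}=(\omega^2+p^2)/(1+p^2)$. This yields
$$2\xi'(p)h(1)\le\frac{4p}{\pi(1+p^2)}\int_0^\infty V(x)e^{-2x}dx\le\frac{2pr^2}{1+p^2}\mathcal A(h),$$
which is the required inequality. ∎

**Lemma 5.** *Let $\beta\in(0,1]$, $r\in(1/2,1)$ and $\kappa>0$. Consider (5) for $m\ge2$ followers which satisfy (C1) with $x_0\equiv\mathbf e$ and $x_i(0)=0$. Suppose that, for one sequence $t_j\to\infty$,*
$$\limsup_j\ \Lambda(t_j)^{-1}\ln\|Z(t_j;zJ)\|\le-\kappa$$
*holds* **(I)** *for all $z\in[0,r)$, or* **(II)** *for all complex $z$ with $|z|<r$. Then $\frac m{(m-1)\kappa}+e^2$ is at least $c_u(r)$ in case (I), and at least $c_d(r)$ in case (II).*

*Proof:* Let $\Phi_t(w)$ be the first coordinate of $Z(t;J/w)-f(t)$. Let $K=\mathbf GJ$ on $L^2(0,t)$, and let $g_t$ be the first row of $K(t,\cdot)$. By (5), $\Phi_t(w)=\langle(w-K)^{-1}f,g_t\rangle$. By (C1),
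$$\|K\|_{HS}^2=\frac1{m-1}\sum_i\int_0^tv_i\le\Big(\frac m{m-1}+o(1)\Big)\Lambda(t),$$
while $\|f\|_{L^2}^2=\mathcal O(\Lambda(t))$ and $\|g_t\|_{L^2}^2\le v_1(t)\to0$.

Since $J1_m=1_m$, (5) gives $Z(t;J)=1_m\otimes\mathbf e$. As $f(t)\to0$, it follows that $\Phi_t(1)\to1$. Define
$$h_j(w)=\Big(1+\frac{\ln|\Phi_{t_j}(w)|}{\kappa\Lambda(t_j)}-\ln|w|\Big)^+.$$
These functions are continuous and subharmonic on $\mathbb C\setminus\{0\}$, and $h_j(1)\to1$. Because $f(t)=Z(t;0)$, the hypothesis gives $h_j(1/z)=0$ for large $j$, for each nonzero $z$ in the stated set. Finally, $\mathcal A((1-\ln|w|)^+)=e^2$, so Lemma 2 gives $\limsup_j\mathcal A(h_j)\le\frac m{(m-1)\kappa}+e^2$. Lemma 4 now applies. ∎

**Lemma 6.** *For the protocols (2) and (19), there are $C,\gamma>0$ such that*
$$\|\tilde x_i(t)-\hat x_i(t)\mathbf e\|\le Ce^{-\gamma t}\big(\|\tilde x_i(0)\|+|\hat x_i(t)|\big)+C\int_0^te^{-\gamma(t-s)}|\hat x_i(s)-\hat x_i(t)|ds.$$
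*The same inequality holds with $E\tilde x_i$ and $E\hat x_i$ in place of $\tilde x_i$ and $\hat x_i$. Hence polynomial mean square rates, and the mean rates $e^{-\kappa\Lambda(t)}$ for $\beta<1$, pass from $\hat x_i$ to $\tilde x_i$.*

*Proof:* Put $A_c=A+BK_1$ and $B_0=(K_2\mathbf e)B-\mathbf e$. The vector $w=\tilde x_i-\hat x_i\mathbf e$ satisfies $dw=A_cw\,dt+B_0\,d\hat x_i$. Integration by parts gives
$$w(t)=e^{A_ct}\big[w(0)+B_0(\hat x_i(t)-\hat x_i(0))\big]+\int_0^tA_ce^{A_c(t-s)}B_0(\hat x_i(s)-\hat x_i(t))ds.$$
Both $w(0)$ and $B_0$ lie in $\ker K_2$, an invariant subspace on which $A_c$ is Hurwitz. This proves the inequalities. The last claim follows from Minkowski's inequality, since the stated rates are preserved by convolution with $e^{-\gamma t}$. ∎

**Lemma 7.** *Let $\phi$ be analytic on $\mathbb H$, real on $(0,\infty)$ and bounded by $C/(1+|s|)$. Let $\phi(p_0)=1$ for some $p_0>0$. Suppose that $z\phi(s)\ne1$ on $\mathbb H$ for all $|z|\le r$ (respectively, all $z\in[-r,r]$). If $\beta<1$, then every positive $\kappa<p_0/\|\phi\|_{\mathcal H_2}^2$ is attainable on $\mathcal D_\lambda$ (respectively, $\mathcal U_\lambda$) by a common finite-dimensional controller independent of $N$.*

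*Proof:* For small $\epsilon>0$, let $\phi_\epsilon(s)=\phi(s+\epsilon)$ and $p'=p_0-\epsilon$. By compactness, $|1-z\phi_\epsilon|$ is bounded away from zero on $\overline{\mathbb H}$, uniformly over the stated $z$. For $\delta>0$, the function $(1+s)\phi_\epsilon(s)/(1+\delta s)$ is continuous on $\overline{\mathbb H}\cup\{\infty\}$. It is therefore a uniform limit of real polynomials in $(1-s)/(1+s)$. Dividing by $1+s$ and letting $\delta\to0$ approximates $\phi_\epsilon$ both uniformly and in $\mathcal H_2$.

After normalization, this gives a real, stable, strictly proper rational function $g$ such that $g(p')=1$, $zg\ne1$ on $\overline{\mathbb H}$ for the stated $z$, and $\kappa<p'/\|g\|^2_{\mathcal H_2}$. Taking $(s+\omega)^{n-1}$ as the Hurwitz polynomial makes $\|k\|\to1$ as $\omega\to\infty$. One may thus assume that $\kappa<p'/(\|k\|^2\|g\|^2_{\mathcal H_2})$.

Let $c^T(sI-F)^{-1}d$ be a minimal realization of $g(s+p')$, and let $\chi_*=-F^{-1}d$, so that $c^T\chi_*=1$. With $a(t)=\nu(1+t)^{-\beta}/(\|k\|^2\|g\|^2_{\mathcal H_2})$, use the controller
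$$\dot\chi_i=a(t)(F\chi_i+d\,k^T\bar y_i),\qquad\chi_i(0)=\chi_*k^Tx_i(0),\qquad u_i=K_1x_i+(K_2\mathbf e)\,c^T\dot\chi_i.\tag{19}$$
Then $k^Tx_i=c^T\chi_i$. The vectors $\tilde\chi_i=\chi_i-\chi_*k^Tx_0$ satisfy $\hat x_i=c^T\tilde\chi_i$ and
$$\dot{\tilde\chi}=a(t)(\mathcal F\tilde\chi+\mathcal B\eta),\qquad\mathcal F=I_N\otimes F+P\otimes dc^T,$$
where $\mathcal B$ is constant. The eigenvalues of $\mathcal F$ are the zeros of $\det(sI-F)(1-zg(s+p'))$, with $z$ ranging over the spectrum of $P$. Their real parts are less than $-p'$. Hence $E\tilde\chi=\mathcal O(e^{-p'\int_0^ta})=\mathcal O(e^{-\kappa\Lambda(t)})$.

In the time variable $\int_0^ta$, the matrix $\Sigma=\mathrm{Cov}(\tilde\chi)/a$ obeys
$$\Sigma'=\mathcal F\Sigma+\Sigma\mathcal F^T+\mathcal B\mathcal B^T-(\dot a/a^2)\Sigma.$$
Since $\dot a/a^2\to0$, $\Sigma$ converges to the solution of the algebraic Lyapunov equation. Thus $E\hat x_i^2=\mathcal O(t^{-\beta})$ on every network of the class. On the star,
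$$E\hat x_i^2/a\to\|k\|^2\|g(\cdot+p')\|_{\mathcal H_2}^2\le\|k\|^2\|g\|_{\mathcal H_2}^2.$$
Finally, the equation for $\tilde\chi$ gives $(E|\hat x_i(t)-\hat x_i(s)|^2)^{1/2}\le Ca(s)(1+t-s)$ for $s\le t$. By Lemma 6, $E\|\tilde x_i-\hat x_i\mathbf e\|^2=\mathcal O(t^{-2\beta})$, and the mean rate passes to $\tilde x_i$. Conditions (C1) and (C2) follow. ∎
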